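# Monotone protection in nonnegative linear opinion dynamics: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender divides a budget among the exogenous sources of a social network, subject to positive lower bounds, so as to minimize the largest opinion displacement that an attacker can cause. For stable nonnegative linear dynamics with an irreducible source interaction matrix, Damonte, Como, and Fagnani proved that the optimal protection is continuous and entrywise nondecreasing in the budget. We give a short, self-contained proof of this theorem, in which irreducibility is replaced by the requirement that the input matrix be nonzero. The optimal protection is read off from any maximizer of a ratio of quadratic functions on the unit cube. One algebraic identity shows that these maximizers are ordered by the budget, and continuity follows from monotonicity. We also recover the nested budget thresholds, when every source influences some agent, and the explicit recursive solution, in the irreducible case.

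## I. Introduction

Resources for protecting a social network from manipulation often become available gradually. It then matters whether a plan that is optimal today can be extended to an optimal plan for a larger budget, or whether some protection will have to be withdrawn and placed elsewhere.

The linear models of DeGroot [2] and of Friedkin and Johnsen [3] are a standard setting for such questions. In [4], Gaitonde, Kleinberg, and Tardos let an attacker perturb initial opinions and a defender raise the cost of doing so, and they compute the best defense by convex programming. A related shock and protection problem, with solutions of water-filling type, is solved in [5].

For the displacement objective, Damonte, Como, and Fagnani [1] showed that protection never has to be withdrawn. Their key result [1, Theorem 5] states that, under an irreducibility assumption, the optimal protection is continuous and nondecreasing in the budget. Their proof first establishes strict convexity of a dominant eigenvalue and a formula for its derivatives. It then solves the Lagrange conditions for each possible set of saturated sources and shows by a series expansion that each such solution is monotone. Continuity is obtained by a limiting argument. Finally, the pieces are joined by proving that the saturated set is locally constant on either side of every budget.

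The subject has recently been taken up again in [6], for uncorrelated shocks, and in [7], for correlated ones. Theorem 1 of [7] is a weighted version of the same result for an entrywise positive matrix. That work also derives an eigenvalue derivative formula [7, Lemma 2], and its authors describe their method as a Lagrangian analysis of a class of convex programs.

In this paper, we work with the attacker's vector instead of the defender's. For stable nonnegative dynamics with a nonzero input matrix, a single formula expresses the optimal protection, in all budget regimes, through a maximizer over the unit cube. Monotonicity follows by comparing two maximizers with their entrywise minimum and maximum. The proof needs no strict convexity, eigenvalue derivatives, matrix inverses for the saturated sources, limiting arguments, or tracking of saturated sets. It does not need irreducibility either, whose removal was proposed in [1] as a direction for further research.

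The ideas behind the argument are classical. The passage to the cube was suggested by the exactness of semidefinite relaxations for quadratic maximization with nonnegative off-diagonal coefficients, due to Zhang [8] and extended by Kim and Kojima [9]. Replacing a ratio by a difference is Dinkelbach's device [10]. The comparison of maximizers is Topkis's lattice argument [11]. Our contribution is to apply these ideas to the problem of [1]. We prove the instances that we need directly, and we use no result from [1] or [7].

Section II describes the problem, Section III states the results, and Section IV illustrates them. Section V concludes. The proof of the main theorem occupies parts A and B of the Appendix.

**Notation:** We write $M'$ for a transpose, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $[x]$ for the diagonal matrix with diagonal $x$. Inequalities between vectors, the minimum $x\wedge y$, and the maximum $x\vee y$ are entrywise. For a symmetric matrix $L$, the relation $L\succeq0$ means that $L$ is positive semidefinite.

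## II. Model and problem statement

As in [1], the opinions of $n$ agents evolve according to
$$x(t+1)=Ax(t)+Bu,$$
where $u\in\mathbb R^m$ collects the inputs of the sources in $\mathcal S=\{1,\dots,m\}$.

**Assumption 1.** The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are entrywise nonnegative, $\rho(A)<1$, and $B\ne0$.

The opinions then converge to $Mu$, where $M=(I-A)^{-1}B=\sum_{k\ge0}A^kB$. The source interaction matrix
$$H=M'M$$
is symmetric, entrywise nonnegative, and nonzero. In [1] it is also assumed to be irreducible.

The defender chooses a protection vector $\nu\in\mathbb R^m_{++}$. The attacker then chooses $\omega$ with $\|\omega\|_2\le1$, and the resulting input is $u=[\nu]^{-1/2}\omega$. The worst-case displacement is
$$\phi(\nu)=\max_{\|\omega\|_2\le1}\big\|M[\nu]^{-1/2}\omega\big\|_2^2=\max_{u\ne0}\frac{u'Hu}{u'[\nu]u}.$$
In particular, for every real $r$,
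$$\phi(\nu)\le r\iff r[\nu]-H\succeq0. \tag{1}$$

Throughout, we fix a vector of lower bounds $d\in\mathbb R^m_{++}$. Given a budget $c\ge\mathbf 1'd$, the defender solves
$$\min_{\nu\in\mathcal Q_c}\phi(\nu),\qquad \mathcal Q_c=\{\nu\in\mathbb R^m:\ \nu\ge d,\ \mathbf 1'\nu\le c\}. \tag{2}$$
For $c=\mathbf 1'd$, the only admissible vector is $d$.

## III. Main results

For $c>\mathbf 1'd$, let $b=c-\mathbf 1'd$ be the free part of the budget, and define
$$r(c)=\max_{y\in[0,1]^m}\frac{y'Hy}{b+y'[d]y}. \tag{3}$$
This is the game with the order of play reversed. If the attacker commits to a direction $y\geq0$ with largest entry $1$, the defender spends all of $b$ on that entry, so that $y'[\nu]y$ becomes the denominator in (3).

The maximum in (3) is attained by compactness, and it is positive because $\mathbf 1'H\mathbf 1>0$. It is strictly decreasing in $c$, since every positive ratio in (3) is.

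Our first result converts any maximizer into the solution of the defender's problem.

**Proposition 1.** *Let Assumption 1 hold and let $c>\mathbf 1'd$. Let $y$ be any maximizer in (3), and put $r=r(c)$ and*
$$\nu=d\vee\frac{Hy}{r}. \tag{4}$$
*Then:*

*(i) $Hy=r[\nu]y$, $\ \nu_i=d_i$ whenever $y_i<1$, and $\mathbf 1'\nu=c$;*

*(ii) $\phi(\nu)=r$;*

*(iii) $\phi(\mu)>r$ for every $\mu\in\mathbb R^m_{++}\setminus\{\nu\}$ such that $\mathbf 1'\mu\le c$ and $\mu_i\ge d_i$ whenever $y_i<1$.*

Thus (2) has a unique solution for every $c\ge\mathbf 1'd$, which we denote by $\nu^*(c)$. It uses the whole budget, and for $c>\mathbf 1'd$ it is given by (4).

The high budget solution [1, Theorem 3] corresponds to the corner $y=\mathbf 1$ of the cube. Let $\pi=H\mathbf 1/(\mathbf 1'H\mathbf 1)$ be the centrality vector introduced in [1].

**Theorem 2.** *Let Assumption 1 hold. If $c\pi\ge d$, then $\nu^*(c)=c\pi$ and $\phi(c\pi)=\mathbf 1'H\mathbf 1/c$.*

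*Proof.* Put $t=\mathbf 1'H\mathbf 1/c$, so that $H\mathbf 1=tc\pi$. For every $u$,
$$u'Hu\le\sum_{i,j}H_{ij}\frac{u_i^2+u_j^2}{2}=t\,u'[c\pi]u,$$
with equality at $u=\mathbf 1$. Hence $\phi(c\pi)=t$. If $c=\mathbf 1'd$, then $c\pi=d$ and we are done. Otherwise, $c\pi-d$ is nonnegative with sum $b>0$. So $u'[c\pi]u\le b+u'[d]u$ on the cube, again with equality at $\mathbf 1$. Therefore $\mathbf 1$ is a maximizer in (3), $r(c)=t$, and (4) equals $c\pi$. ∎

The main result contains [1, Theorem 5] and does not require $H$ to be irreducible.

**Theorem 3.** *Let Assumption 1 hold. Whenever $\mathbf 1'd\le c\le\bar c$,*
$$\nu^*(c)\le\nu^*(\bar c),\qquad \|\nu^*(\bar c)-\nu^*(c)\|_1=\bar c-c.$$
*In particular, $\nu^*$ is continuous and entrywise nondecreasing on $[\mathbf 1'd,+\infty)$.*

We next recover the threshold structure of [1, Corollary 6]. Let
$$\mathcal U_c=\{i\in\mathcal S:\ \nu_i^*(c)>d_i\}$$
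be the set of active sources. If $B$ has no zero column, then neither has $M$, so that $H_{ii}>0$ and $\pi_i>0$ for all $i$. Under Assumption 1, this is automatic when $H$ is irreducible.

**Corollary 4.** *Let Assumption 1 hold and let $B$ have no zero column. There are thresholds and sets*
$$c^0=\max_i\frac{d_i}{\pi_i}>c^1>\dots>c^s=\mathbf 1'd,\qquad \mathcal S\supsetneq\mathcal U^0\supsetneq\dots\supsetneq\mathcal U^s=\emptyset,$$
*with $s\geq 0$, such that:*

*(i) if $c>c^0$, then $\mathcal U_c=\mathcal S$ and $\nu^*(c)=c\pi$;*

*(ii) if $c^{k+1}<c\le c^k$, then $\mathcal U_c=\mathcal U^k$, and $\nu^*(c)$ is the unique minimizer of $\phi$ on*
$$\{\mu\in\mathbb R^m_{++}:\ \mathbf 1'\mu\le c,\ \mu_i=d_i\text{ for all }i\notin\mathcal U^k\}.$$

Finally, we recover the explicit recursion of [1]. Fix $k<s$, and write $\mathcal U=\mathcal U^k$ and $\mathcal W=\mathcal S\setminus\mathcal U$. Let $M_{\mathcal U}$ and $M_{\mathcal W}$ be the corresponding blocks of columns of $M$, and set
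$$N=M_{\mathcal W}[d_{\mathcal W}]^{-1}M_{\mathcal W}',\qquad g(t)=M_{\mathcal U}'(tI-N)^{-1}M_{\mathcal U}\mathbf 1\quad\text{for }t>\rho(N).$$

**Corollary 5.** *Let Assumption 1 hold and let $H$ be irreducible. For $c^{k+1}<c\le c^k$,*
$$\nu^*(c)=\big(g(r(c)),\,d_{\mathcal W}\big),$$
*and $r(c)$ is the only solution $t>\rho(N)$ of $\mathbf 1'g(t)=c-\mathbf 1'd_{\mathcal W}$. Moreover, $\nu^*(c^{k+1})=(g(t^*),d_{\mathcal W})$, where $t^*$ is the only solution $t>\rho(N)$ of $\min_{i\in\mathcal U}(g_i(t)-d_i)=0$.*

The last vector determines $c^{k+1}$, which is the sum of its entries, and $\mathcal U^{k+1}$, which is its active set. The whole curve can therefore be computed starting from $\nu^*(c^0)=c^0\pi$. The auxiliary formula [1, Proposition 4] also treats sets $\mathcal U$ that are not active at the optimum. We neither need nor reprove that case.

**Remark 1.** The proofs of Proposition 1 and Theorem 3 use only that $H$ is symmetric, entrywise nonnegative, and nonzero. The robust problem of [7] minimizes $\rho([z]^{-1}G[z]^{-1})$ subject to $z\ge\mathbf 1$ and $\sum_i\alpha_i^2z_i^2\le\beta$, where $\alpha\in\mathbb R^m_{++}$ and $G$ is positive semidefinite with positive entries. It becomes (2) on setting $\nu_i=\alpha_i^2z_i^2$, $d_i=\alpha_i^2$, $c=\beta$, and $H=[\alpha]G[\alpha]$. Our argument therefore also gives the uniqueness, continuity, and monotonicity statements of [7, Theorem 1].

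## IV. Examples

**Example 1.** Take $A=0$, $d=\mathbf 1$, and
$$B=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\text{so that}\qquad H=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$
Here $\pi=(3/5,2/5)$ and $c^0=5/2$. For $2<c\le5/2$, only the first source is active, so $\nu^*(c)=(c-1,1)$ and $y_1=1$. Proposition 1(i) gives
$$y_2=\frac1{r-1},\qquad r(c-1)=2+\frac1{r-1}.$$
As $c$ grows from $2$ to $5/2$, the value $r$ falls from $(3+\sqrt5)/2$ to $2$, while $y_2$ rises from $(\sqrt5-1)/2$ to $1$. The second source starts to receive protection when $y_2$ reaches the boundary of the cube.

**Example 2.** Let $m\ge2$ and $H=[h]$ with $h\in\mathbb R^m_{++}$, so that no two sources influence a common agent. Then $\phi(\nu)=\max_i h_i/\nu_i$ is neither differentiable nor strictly convex, and the hypotheses of [1] fail. Our results still apply. A maximizer in (3) has $y_i=1$ whenever $h_i>r(c)d_i$, so (4) reduces to
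$$\nu_i^*(c)=\max\{d_i,\ h_i/r(c)\}.$$
This is a water-filling rule of the type obtained in [6].

## V. Conclusion

For stable nonnegative dynamics with a nonzero input matrix, the optimal protection is the entrywise maximum of the lower bound $d$ and the vector $Hy/r$. As the budget grows, $y$ does not decrease and $r$ decreases, which explains the monotonicity found in [1]. The argument relies on the nonnegativity of $H$. It does not address objectives whose matrices have negative off-diagonal entries, as can happen for polarization.

## Appendix: Proofs

Put $F_r(x)=x'Hx-r\,x'[d]x$. Clearing the denominator in (3) shows that, for $r=r(c)$ and any maximizer $y$,
$$F_r(x)\le rb=F_r(y)\qquad\text{for all }x\in[0,1]^m. \tag{5}$$

### A. Proof of Proposition 1

(i) By (5), $y$ maximizes $F_r$ on the cube. The $i$th partial derivative of $F_r$ at $y$ is $2\big((Hy)_i-rd_iy_i\big)$. It is nonnegative: by maximality if $y_i>0$, and because $Hy\ge0$ if $y_i=0$. By maximality again, it vanishes if $y_i<1$.

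Thus, if $y_i<1$, then $(Hy)_i/r=d_iy_i$ and $\nu_i=d_i$. If $y_i=1$, then $(Hy)_i/r\ge d_i$ and $\nu_i=(Hy)_i/r$. In both cases $(Hy)_i=r\nu_iy_i$. Consequently,
$$b=\frac{F_r(y)}r=\sum_i(\nu_i-d_i)y_i^2=\sum_i(\nu_i-d_i),$$
that is, $\mathbf 1'\nu=c$.

(ii) Let $L=r[\nu]-H$. Since $Ly=0$ and $y\ne0$, we have $\phi(\nu)\ge r$. By (1), it remains to show that $L\succeq0$.

Let $x$ minimize $x'Lx$ on the unit sphere, so that $Lx=\lambda x$ with $\lambda$ the least eigenvalue. The off-diagonal entries of $L$ are nonpositive, so taking absolute values of the entries of $x$ does not increase $x'Lx$. We may therefore assume $x\ge0$.

Suppose that $\lambda<0$. Since $\lambda x'y=x'Ly=0$, the vectors $x$ and $y$ have disjoint supports. Hence $x+y\in[0,1]^m$ and, by (i), $\nu=d$ on the support of $x$. This gives $F_r(x)=-\lambda>0$ and
$$F_r(x+y)=F_r(x)+F_r(y)+2x'Hy>F_r(y),$$
contradicting (5).

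(iii) Let $\mu\in\mathbb R^m_{++}$ satisfy the stated constraints, and suppose that $\phi(\mu)\le r$. We show that $\mu=\nu$. The matrix $K=r[\mu]-H$ is positive semidefinite by (1), and $Ky=r[\mu-\nu]y$ by (i). Therefore
$$0\le\frac{y'Ky}r=\sum_i(\mu_i-\nu_i)y_i^2\le\sum_i(\mu_i-\nu_i)\le0.$$
The middle inequality holds term by term, because either $y_i=1$ or $\mu_i\ge d_i=\nu_i$. All the inequalities are thus equalities. Equality in the middle one gives $\mu_i=\nu_i$ whenever $y_i<1$. Equality in the first gives $Ky=0$, since $K\succeq0$, and hence $\mu_i=\nu_i$ whenever $y_i=1$. ∎

### B. Proof of Theorem 3

The inequality $\nu^*(c)\le\nu^*(\bar c)$ is trivial if $c=\mathbf 1'd$ or $c=\bar c$. Otherwise, let $y$ and $\bar y$ be maximizers in (3) for the two budgets, with values $r>\bar r>0$. Put
$$w=y\wedge\bar y,\qquad p=y-w,\qquad q=\bar y-w.$$
Then $p,q\ge0$, $\ p_iq_i=0$ for all $i$, and $y\vee\bar y=w+p+q$. Applying (5) at both budgets and expanding the quadratic forms, we get
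$$\begin{aligned}0&\ge\big(F_r(w)-F_r(y)\big)+\big(F_{\bar r}(y\vee\bar y)-F_{\bar r}(\bar y)\big)\\&=2p'Hq+(r-\bar r)\sum_id_i\,(y_i^2-w_i^2).\end{aligned}$$
Every term in the last line is nonnegative. Hence $w=y$, that is, $y\le\bar y$. By (4),
$$\nu^*(c)=d\vee\frac{Hy}r\ \le\ d\vee\frac{H\bar y}{\bar r}=\nu^*(\bar c).$$
Finally, the vector $\nu^*(\bar c)-\nu^*(c)$ is nonnegative and its entries sum to $\bar c-c$, so its $\ell^1$ norm is $\bar c-c$. ∎

### C. Proof of Corollary 4

Item (i) follows from Theorem 2. Conversely, suppose that $\mathcal U_c=\mathcal S$. Proposition 1(i) then gives $y=\mathbf 1$, so $\nu^*(c)$ is proportional to $H\mathbf 1$ and equals $c\pi$. Hence $c>c^0$.

By Theorem 3 and item (i), the set $\{c:\nu_i^*(c)=d_i\}$ is a bounded closed interval $[\mathbf 1'd,\tau_i]$. Thus $\mathcal U_c=\{i:\tau_i<c\}$. The previous paragraph shows that $\max_i\tau_i=c^0$. Since the whole budget is used, $\min_i\tau_i=\mathbf 1'd$. Let $c^0>\dots>c^s$ be the distinct values of the $\tau_i$, and let $\mathcal U^k=\{i:\tau_i<c^k\}$. These sets are strictly nested, and $\mathcal U_c=\mathcal U^k$ for $c^{k+1}<c\le c^k$.

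For such $c$, every $i$ with $y_i<1$ lies outside $\mathcal U^k$, by Proposition 1(i). Proposition 1(iii) therefore applies to every $\mu\neq\nu^*(c)$ in the set in (ii). ∎

### D. Proof of Corollary 5

We use one standard fact: a proper principal submatrix of an irreducible nonnegative matrix has strictly smaller spectral radius than the full matrix [12, Chapter 2].

Let $y$, $r$, and $\nu$ be as in Proposition 1, and put $X=M_{\mathcal W}[d_{\mathcal W}]^{-1/2}$. Then $N=XX'$, while $X'X$ is a proper principal submatrix of $[\nu]^{-1/2}H[\nu]^{-1/2}$. The latter matrix is irreducible and has spectral radius $\phi(\nu)=r$. Hence $\rho(N)=\rho(X'X)<r$.

Put $x=My/r$. Proposition 1(i) gives $M'x=[\nu]y$ and $y_{\mathcal U}=\mathbf 1$. Therefore
$$\nu_{\mathcal U}=M_{\mathcal U}'x,\qquad y_{\mathcal W}=[d_{\mathcal W}]^{-1}M_{\mathcal W}'x,\qquad rx=My=M_{\mathcal U}\mathbf 1+Nx.$$
Solving for $x$ yields $\nu_{\mathcal U}=g(r)$.

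In the expansion $g(t)=\sum_{j\ge0}t^{-j-1}M_{\mathcal U}'N^jM_{\mathcal U}\mathbf 1$, all coefficients are nonnegative and the first is entrywise positive. Every entry of $g$ is therefore strictly decreasing, so each of the two scalar equations in the statement has at most one solution. The first is solved by $r$, because $\mathbf 1'\nu=c$.

As $c$ decreases to $c^{k+1}$, the value $r(c)\le\phi(d)$ increases to a finite limit $t^*>\rho(N)$. By Theorem 3, $\nu^*(c^{k+1})=(g(t^*),d_{\mathcal W})$. The active set of this vector is $\mathcal U^{k+1}\subsetneq\mathcal U$. Thus $g(t^*)\ge d_{\mathcal U}$ with equality in some entry, and $t^*$ solves the second equation. ∎
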